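# Minimax Rates for Average Slopes in Binary Panels with Two-Way Heterogeneity and Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary panels in which every coefficient contains an individual effect and a time effect, and the regressors are predetermined with unrestricted feedback. Regressors and coefficients are bounded, and the link is analytic, as in the logit and probit. When $N$ and $T$ have the same order, we find the minimax rate for the average slope, up to logarithmic factors, for every distribution of regressor paths that satisfies a noncollinearity condition. The rate is the value of a sequential balancing problem that involves only the regressors. It can be as slow as $T^{-1/2}$.

For an autoregressive regressor with root $\rho\ge0$, whose square forgets the past equally fast, the rate is $(NT)^{-1/2}+T^{-3/2}/(1-\rho)$ up to logarithms. This holds if $T(1-\rho)\ge\log^2T$ and $N$ lies between order $T$ and any fixed power of $T$. No bias correction can remove the second term, and an explicit estimator attains the rate. The lower bounds come from embedding the feedback in a complex-valued martingale.

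**Keywords:** incidental parameter problem; feedback; heterogeneous slopes; minimax rate

**JEL Classification:** C23

## 1 Introduction

Many regressors in panel data respond to past outcomes, and many change slowly. Family size, prices and tax rates do both. Large-$T$ bias corrections allow such feedback, but they typically also assume that the data are mixing given the fixed effects. Mixing limits how a regressor may depend on the distant past. Predeterminedness itself imposes no such limit.

Consider the application of Leng, Mao and Sun (2023), henceforth LMS. They let the effect of children on labor force participation vary across mothers and across years. Suppose participation appears more sensitive to children late in the sample. The slope may have changed. Alternatively, the mothers who had more children may be those whose earlier employment records were misleading about their types. If fertility can depend on both the type and the whole record, even a large cross section may fail to separate these explanations.

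In this paper, we ask how accurately the average slope in the LMS model can be estimated when feedback is unrestricted. The answer depends on the distribution of the regressor paths, which is observable, and we characterize that dependence.

*Literature Review.* Hahn and Kuersteiner (2011), Fernández-Val and Lee (2013) and Fernández-Val and Weidner (2016) develop first-order bias corrections under mixing. Keane and Neal (2020) and Lu and Su (2023) study two-way heterogeneous slopes in linear models. LMS treat nonlinear models, assuming proportional $N$ and $T$, independent individuals and mixing. They close by asking for higher-order corrections. Yan et al. (2026) give further corrections for two-way models. Bonhomme, Jochmans and Weidner (2024) and Beyhum et al. (2026) remove bias of higher order when the likelihood given the regressors is specified.

A second literature leaves feedback unrestricted and fixes $T$. Chamberlain (2022) shows that average slopes can be unidentified, and Lee (2025) bounds them. Bonhomme, Dano and Graham (2023, 2025) study identified sets and moment conditions in nonlinear models. Bonhomme (2026) surveys this work. For common slopes in linear models, Blundell and Bond (1998) and Liao, Mei and Shi (2024) address persistent regressors, and Mikusheva, Sølvsten and Jing (2025) construct centered estimators. We know of no earlier minimax rate for two-way heterogeneous slopes under feedback.

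*This paper.* We work with binary outcomes, bounded regressors and coefficients, an analytic link, and $N$ between order $T$ and a fixed power of $T$. Rates in this paragraph ignore logarithmic factors.

1. Theorem 1 bounds the error of every estimator from below by the value of a balancing problem, for any regressor distribution with nondegenerate second moments. When $N\asymp T$ and the regressors are not collinear, the bound is attained.
2. Theorem 2 gives an estimator with error $(NT)^{-1/2}+mT^{-3/2}$ whenever the regressors are not collinear on any stretch of at least $m$ periods. It needs no mixing or stationarity, and it allows feedback across individuals.
3. For the autoregressive regressors described in the abstract, root-$NT$ estimation is possible if and only if $T(1-\rho)\gtrsim\sqrt N$ (Corollary 1). Even with serially independent regressors it requires $N\lesssim T^2$.
4. A polynomial lower bound survives under the mixing condition of LMS (Corollary 2). Corrections of arbitrarily high order therefore do not exist under that condition.

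Several tools are borrowed. The duality between weights and least favorable directions follows Donoho (1994). Armstrong, Weidner and Zeleneev (2022) balance against the error of a preliminary panel estimate. Our recursive weights adapt Deshpande et al. (2018). Our quadratic correction combines forward differencing (Arellano and Bover, 1995) with the leave-out idea of Kline, Saggio and Sølvsten (2020). The lower bound uses analytic martingales (Garling, 1988) and the conformal embedding of Gross (2019). Using them to construct indistinguishable feedback models appears to be new.

Section 2 sets out the model and the balancing problem. Section 3 states the theorems, Section 4 applies them, and Section 5 concludes. Proofs are in the appendix.

*Notation.* $|\cdot|$ is the Euclidean norm, $\mathbb I$ is an identity matrix, and $X^t=(X_1,\dots,X_t)$. Positive constants $c,C$ depend only on the fixed constants in the assumptions. Limits are as $T\to\infty$. "With high probability" means with probability tending to one, uniformly over the distributions considered.

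## 2 Bias under Feedback

### 2.1 Model and Estimation

We observe $Y_{it}\in\{0,1\}$ and $X_{it}\in\mathbb R^K$ for $i\le N$ and $t\le T$, with $K$ fixed. Let $\mathcal F_t$ be generated by the coefficients, all regressors up to $t$, and all outcomes before $t$. The model is

$$\mathbb P(Y_{it}=1\mid\mathcal F_t)=F(\eta_{it}),\qquad \eta_{it}=X_{it}'(\alpha_i+\beta_t),\qquad \beta_t=\theta+\gamma_t,\tag{2.1}$$

with $\sum_i\alpha_i=\sum_t\gamma_t=0$. The coefficients may be random. The target is the average slope $\vartheta=e'\theta$ for a given unit vector $e$.

**Assumption 1.**

(i) Given $\mathcal F_t$, the outcomes $Y_{1t},\dots,Y_{Nt}$ are independent and satisfy (2.1).

(ii) The known link $F:\mathbb R\to(0,1)$ has $F'>0$ and extends to a bounded holomorphic function on a strip around $\mathbb R$.

(iii) $|X_{it}|,|\alpha_i|,|\beta_t|\le B$ for a known constant $B\ge4$.

(iv) $T/C_0\le N\le T^{C_0}$ for a constant $C_0\ge1$.

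The logit and probit satisfy (ii). Nothing restricts how the regressors depend on the coefficients or on anyone's past. In particular, they may include lagged outcomes.

An array is *additive* if it has the form $X_{it}'(p_i+q_t)$. Fix $\kappa>0$. An interval $I$ of periods is *regular* if

$$\sum_{i}\sum_{t\in I}[X_{it}'(p_i+q_t)]^2\ge\kappa\sum_i\sum_{t\in I}|p_i+q_t|^2\quad\text{for all }p_i,q_t\in\mathbb R^K.\tag{2.2}$$

This noncollinearity condition is a sample version of the Hessian condition of LMS. It implies $\sum_{t\in I}X_{it}X_{it}'\succeq\kappa|I|\mathbb I$ for each $i$, and $\sum_iX_{it}X_{it}'\succeq\kappa N\mathbb I$ for each $t\in I$.

Our preliminary estimator uses the concave criterion $\sum_{i,t}\{Y_{it}\eta_{it}-\int_0^{\eta_{it}}F\}$, which for the logit is the log-likelihood up to a constant.

1. Maximize it subject to $|\alpha_i|,|\beta_t|\le B$ and $\sum_i\alpha_i=0$, obtaining $(\alpha^*,\beta^*)$.
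2. Maximize over each $|\alpha_i|\le B$ with $\beta^*$ fixed, and over each $|\beta_t|\le B$ with $\alpha^*$ fixed.
3. Move the mean of the new individual effects into the new time effects.

Call the result $(\hat\alpha,\hat\beta)$. Define

$$u_{it}=\frac{Y_{it}-F(\eta_{it})}{F'(\eta_{it})},\qquad \chi_{it}=\frac{F''}{F'}(\eta_{it}),\qquad\sigma_{it}^2=\frac{F(1-F)}{(F')^2}(\eta_{it}).$$

Hats denote evaluation at $(\hat\alpha,\hat\beta)$, and $\Delta_{it}=\hat\eta_{it}-\eta_{it}$.

### 2.2 The Balancing Problem

For weights $W_{it}$, let $\hat\vartheta(W)=T^{-1}\sum_te'\hat\beta_t+\sum_{i,t}W_{it}\hat u_{it}$. Then

$$\hat\vartheta(W)-\vartheta=\sum_{i,t}W_{it}u_{it}+\sum_i(\hat\alpha_i-\alpha_i)'r_i^\alpha+\sum_t(\hat\beta_t-\beta_t)'r^\beta_t+\sum_{i,t}W_{it}\varpi_{it},\tag{2.3}$$

where $\varpi=\hat u-u+\Delta$ collects the nonlinear terms and

$$r_i^\alpha=\frac eN-\sum_tW_{it}X_{it},\qquad r_t^\beta=\frac eT-\sum_iW_{it}X_{it}.$$

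Least-squares weights make both imbalances zero. However, they depend on future regressors, so the first term in (2.3) is no longer centered. Weights that do not look ahead keep it centered but generally leave $r_i^\alpha\ne0$. Feedback can align this imbalance with $\hat\alpha_i-\alpha_i$, and then the second term does not average out.

A *design* is a law $\mu$ for one regressor path $(X_1,\dots,X_T)$ with $|X_t|\le B$ and $\mathbb E_\mu X_tX_t'\succeq2\kappa\mathbb I$. It may change with $T$. The trade-off just described has the value

$$\mathcal A(\mu)=\inf_w\Big\{\frac1{\sqrt N}\Big(\mathbb E_\mu\sum_tw_t^2\Big)^{1/2}+\frac1{\sqrt T}\,\mathbb E_\mu\Big|e-\sum_tw_tX_t\Big|\Big\}.\tag{2.4}$$

The infimum is over square-integrable $w_t=w_t(X^t)$ with $\mathbb E_\mu[w_tX_t]=e/T$ for every $t$. The choice $w_t=T^{-1}X_t'(\mathbb E_\mu X_tX_t')^{-1}e$ and the Cauchy–Schwarz inequality give $c(NT)^{-1/2}\le\mathcal A(\mu)\le CT^{-1/2}$.

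A *dual pair* consists of an $\mathbb R^K$-valued $\mu$-martingale $\delta_t=\delta_t(X^t)$, $0\le t\le T$, and nonrandom vectors $g_1,\dots,g_T$, such that

$$|\delta_t|\le T^{-1/2},\qquad\mathbb E_\mu\sum_t[X_t'(\delta_t+g_t)]^2\le1/N.\tag{2.5}$$

Its *value* is $e'(\delta_0+T^{-1}\sum_tg_t)$. Lemma A.3 shows that $\mathcal A(\mu)$ is the largest such value.

**Remark 1 (arbitrage).** Let $X_t=(1,Z_t)'$ and $e=(0,1)'$, and read $w_t$ as the quantity of an asset sold at price $Z_t$. Exact balance means $\sum_tw_t=0$ and $\sum_tw_tZ_t=1$. The trader ends with no position and a sure profit. Thus (2.4) measures how nearly, and how cheaply, the regressor admits an arbitrage with prescribed average trades.

## 3 Minimax Theory and Bias Correction

Let $\mathcal P(\mu)$ contain every distribution that satisfies Assumption 1 and whose regressor array has law within total variation distance $1/10$ of $\mu^{\otimes N}$. This fixes the marginal behavior of the regressors and leaves the feedback free. The minimax error is

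$$\mathcal R(\mu)=\inf\Big\{r:\ \sup_{\mathbb P\in\mathcal P(\mu)}\mathbb P(|\bar\vartheta-\vartheta|>r)\le\tfrac14\ \text{ for some estimator }\bar\vartheta\Big\},$$

where the estimator may depend on $\mu$.

**Theorem 1.** *Let Assumption 1 hold, let $\mu$ be any design, and let $T$ be large.*

*(i) $\mathcal R(\mu)\ge c\{(NT)^{-1/2}+\mathcal A(\mu)/\log^{3/2}T\}$.*

*(ii) If $N\le C_0T$ and $\{1,\dots,T\}$ is regular with $\mu^{\otimes N}$-probability at least $0.99$, then $\mathcal R(\mu)\le C\mathcal A(\mu)\log T$.*

Part (i) is the main difficulty. A dual pair describes a change in the time effects that feedback conceals to first order. The change is common to all individuals, so a large cross section could still detect it through higher-order terms. We conceal it to all orders by making $\delta_t$ the real part of a complex process whose holomorphic functions are all martingales. Reflecting that process in the imaginary axis reverses the change in the slope and leaves the distribution of the data almost unchanged.

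We next construct an estimator that does not use $\mu$ and allows $N\gg T$. It takes a window length $m\le T$ as input.

Let $\mathsf X_t$ be the $N\times K$ matrix with rows $X_{it}'$, and let $\Pi_t$ be the projection onto its columns. For $p=(p_1,\dots,p_N)\in\mathbb R^{NK}$, put $D_tp=(\mathbb I-\Pi_t)(X_{it}'p_i)_{i\le N}$. For an array $z$, write $z_t\in\mathbb R^N$ for its $t$-th column.

*The weights.* Cut time into consecutive windows $I_1,I_2,\dots$ of length $m$, the last possibly shorter. Start from $h_0=0\in\mathbb R^{NK}$. For $t\in I_j$, set

$$W_t=\frac1T\mathsf X_t(\mathsf X_t'\mathsf X_t)^{-1}e+\frac{D_th_{j-1}}{B^2m},\qquad h_{j,i}=h_{j-1,i}+\sum_{t\in I_j}\Big(\frac e{NT}-W_{it}X_{it}\Big),\tag{3.1}$$

using a generalized inverse if necessary. Each window works off part of the imbalance accumulated before it.

*The nonlinear correction.* Let $J=\lceil\log^2T\rceil$. Form consecutive blocks from $t=1$ as follows. When $T'$ periods remain, put $M=\lfloor T'/(2J+1)\rfloor$. If $M\ge m$, the next $M$ periods form a block; otherwise stop. Let $T_0\ge0$ be the number of periods covered.

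A block $I$ of length $M$ is followed by $2J$ intervals of length $M$. Label them $I_{1,1},\dots,I_{1,J},I_{2,1},\dots,I_{2,J}$ in order. For $k=1,2$ define

$$G_{k,j}=\frac1{B^2M}\sum_{s\in I_{k,j}}D_s'D_s,\qquad L_kz=\sum_{j=1}^J(\mathbb I-G_{k,1})\cdots(\mathbb I-G_{k,j-1})\frac1{B^2M}\sum_{s\in I_{k,j}}D_s'z_s,$$

and set $(S_kz)_t=\Pi_tz_t+D_tL_kz$ for $t\in I$. Thus $S_kz$ is an additive fit to $z$ whose individual effects come only from later periods.

Let $\hat s_k=S_k\hat u$, $\Omega_t=\operatorname{diag}(W_{it}\chi_{it})_{i\le N}$ and $H_t=\Omega_t\Pi_t-\frac12\Pi_t\Omega_t\Pi_t$. With products of arrays taken entrywise, the corrected estimator is

$$\tilde\vartheta=\hat\vartheta(W)-\frac12\sum_{t\le T_0}\sum_iW_{it}\hat\chi_{it}\{\hat u(\hat s_1+\hat s_2)-\hat s_1\hat s_2\}_{it}+\sum_{t\le T_0}\sum_i\hat H_{t,ii}\hat u_{it}^2.\tag{3.2}$$

Let $\mathcal E_m$ be the event that every interval of length at least $m$ is regular. It can be checked from the data. Let $V=\sum_{i,t}W_{it}^2\sigma_{it}^2$.

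**Theorem 2.** *Under Assumption 1, uniformly over distributions and over $1\le m\le T$,*

$$\mathbb P\Big(\mathcal E_m\ \text{ and }\ \Big|\tilde\vartheta-\vartheta-\sum_{i,t}W_{it}u_{it}\Big|>\frac{m\log^5T}{T^{3/2}}\Big)\to0,$$

*and $\sum_{i,t}W_{it}u_{it}=O_{\mathbb P}((NT)^{-1/2})$ on $\mathcal E_m$.*

*Suppose also that $\mathbb P(\mathcal E_m)\to1$, that $Nm^2\log^{10}T=o(T^2)$, and that $V/v_T\to1$ in probability for some nonrandom $v_T$. Then $(\tilde\vartheta-\vartheta)/\hat V^{1/2}\to\mathcal N(0,1)$ in distribution.*

**Remark 2 (lagged outcomes).** Both upper bounds allow lagged outcomes among the regressors. If some regressors are known to be lagged outcomes, the lower bound still applies to the slopes of the others. Set the lag coefficients to zero and let $\mu$ describe the remaining regressors.

## 4 Persistent Regressors

In this section $X_t=(1,Z_t)'$ and $e=(0,1)'$.

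**Corollary 1.** *Let Assumption 1 hold and $T$ be large. Let the design satisfy $\mathbb E_\mu[Z_{t+1}\mid Z^t]=\rho Z_t$, where $\rho\in[0,1]$ may depend on $T$. Put $\tau=1/(1-\rho)$. Then*

$$\mathcal R(\mu)\ge c\Big\{\frac1{\sqrt{NT}}+\frac{\min(\tau,T)}{T^{3/2}\log^{3/2}T}\Big\}.$$

*If also $\tau\le T/\log^2T$ and $|\mathbb E_\mu[Z_{t+s}^2\mid Z^t]-\mathbb E_\mu Z_{t+s}^2|\le C\rho^s$ for all $s,t\ge1$, then*

$$\mathcal R(\mu)\le C\Big\{\frac1{\sqrt{NT}}+\frac{\tau\log^7T}{T^{3/2}}\Big\}.$$

*The estimator $\tilde\vartheta$ with $m=\lceil\tau\log^2T\rceil$ attains this bound.*

Both moment conditions hold, for example, if $Z_t$ is stationary, keeps its value with probability $\rho$, and is otherwise redrawn from a bounded mean-zero law.

The least favorable change in the slope at time $t$ is proportional to $\rho^{T-t}$. For $\rho<1$, such a change is possible only because the slope has time effects. For $\rho=1$, it is the direction behind the familiar weak-instrument problem of Blundell and Bond (1998). The corollary shows that nonlinear uses of the data do not overcome it.

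**Example 1 (no gain from the cross section).** Let $Z$ be constant on each third of the sample, with its three values the partial sums of three independent fair signs. For a suitable $\kappa$, the full sample is regular with high probability. With strictly exogenous regressors and $N\asymp T$, the error can be made $O_{\mathbb P}(\log T/\sqrt{NT})$. With feedback, the minimax error is $T^{-1/2}$ up to logarithms, for every $N$ allowed by Assumption 1.

**Remark 3 (changing the target).** The cost of persistence in Theorem 2 comes from the last periods. Suppose the target averages $e'\beta_t$ over $t\le T_1$ only, where $T/2\le T_1\le T-(3J+3)m$. Replace the time weight $1/T$ in $\hat\vartheta(W)$ and (3.1) by $1\{t\le T_1\}/T_1$. The remainder in Theorem 2 then becomes $T^{-3/2}\log^5T$.

Finally, we impose mixing. For $\nu>0$, let $\mathcal M_\nu$ contain the distributions satisfying Assumption 1 in which:

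- the coefficients are nonrandom and individuals are independent;
- $Z_{it}=\pm1$ and $\mathbb EX_{it}X_{it}'\succeq\mathbb I/2$;
- each sequence $(X_{it},Y_{it})_t$ has strong mixing coefficient at most $k^{-\nu}$ at every lag $k\ge1$.

For $\nu>1$, these distributions satisfy the independence and mixing condition of LMS, their Assumption 1(v).

**Corollary 2.** *For large $T$, every estimator has error greater than $cT^{-3/2-\nu}/\log^{3/2}T$ with probability greater than $1/4$ under some distribution in $\mathcal M_\nu$.*

One would expect a second-order bias correction to leave an error of order $(NT)^{-1/2}+T^{-3}$. Taking $1<\nu<3/2$ and $N=T^5$ shows that no estimator achieves this uniformly under the mixing condition of LMS.

## 5 Final Remarks

For bounded, noncollinear binary panels with $N\asymp T$, the accuracy attainable under unrestricted feedback is determined, up to logarithms, by how well one can balance the regressors without looking ahead.

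Several questions remain open. We have not closed the logarithmic gaps. For $N\gg T$, the lower bound holds for every design, but we have matched it only in Corollary 1 and Example 1. We do not claim that $\tilde\vartheta$ has the smallest asymptotic variance. Its finite-sample behavior and the data-driven choice of $m$ have not been studied.

## Appendix

### A Auxiliary Lemmas

For an array $z$ and an interval $I$, write $\langle z\rangle_I=(N|I|)^{-1}\sum_i\sum_{t\in I}z_{it}$ and $\|z\|_I=\langle z^2\rangle_I^{1/2}$. Order the cells by $t$ and then by $i$. In this order the $u_{it}$ are bounded martingale differences.

**Lemma A.1.** *Let $b_{it}$ be bounded and $\mathcal F_t$-measurable. With high probability,*

$$|\langle bu\Gamma\rangle_I|+|\langle bu\Gamma^*\Gamma\rangle_I|\le C|I|^{-1/2}\|\Gamma\|_I$$

*simultaneously for all regular $I$, all additive $\Gamma$, and all $\Gamma^*_{it}=X_{it}'(p_i^*+q_t^*)$ with $|p_i^*|,|q_t^*|\le1$.*

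**Proof.** Let $\xi_{it}$ be $b_{it}u_{it}$ times one or two coordinates of $X_{it}$. For unit vectors $x,y$, Azuma's inequality gives $\mathbb P(|x'\xi y|>z)\le2\exp(-cz^2)$. A union bound over $1/4$-nets, with at most $9^{N+T}$ pairs, shows that $\xi$ has operator norm at most $C\sqrt N$ with high probability. The same bound holds for its submatrices.

Write $\Gamma_{it}=X_{it}'(p_i+q_t)$ with $\sum_ip_i=0$. By (2.2),

$$N^{-1}\sum_i|p_i|^2+|I|^{-1}\sum_{t\in I}|q_t|^2\le\|\Gamma\|_I^2/\kappa.$$

Each sum in the statement therefore expands into finitely many terms $x'\xi y$ with $|x||y|\le C\sqrt{N|I|}\,\|\Gamma\|_I$. Divide by $N|I|$. ∎

**Lemma A.2.** *With high probability, if $\{1,\dots,T\}$ is regular then $|\hat\alpha_i-\alpha_i|$, $|\hat\beta_t-\beta_t|$ and $|\Delta_{it}|$ are all at most $\varepsilon:=C\sqrt{\log T/T}$.*

**Proof.** The derivative $F'$ is bounded below on the relevant compact set. Let $\Gamma$ be the index error at $(\alpha^*,\beta^*)$. Comparing the criterion with its value at the truth gives $c\|\Gamma\|^2\le\langle F'(\eta)u\Gamma\rangle$ on the full sample. Lemma A.1 yields $\|\Gamma\|\le CT^{-1/2}$. By (2.2), the root mean square errors of $\alpha^*$ and $\beta^*$ are at most $CT^{-1/2}$.

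The same comparison in the second step bounds the error in $\alpha_i$ by

$$\frac CT\Big|\sum_tX_{it}\{Y_{it}-F(\eta_{it})\}\Big|+\frac CT\sum_t|\beta_t^*-\beta_t|.$$

By Azuma's inequality and a union bound, this is at most $C\sqrt{\log T/T}$ for all $i$. The argument for $\beta_t$ is symmetric and uses $N\ge T/C_0$. Recentering at most doubles the errors. ∎

As a function of the index, $u$ has derivative $-1-\chi u$. On the event of Lemma A.2, Taylor expansion therefore gives

$$\varpi=\chi(-u\Delta+\tfrac12\Delta^2)+\tfrac12bu\Delta^2+O(\varepsilon^3),\qquad\hat\chi\hat u=\chi(u-\Delta)-bu\Delta+O(\varepsilon^2),\tag{A.1}$$

where $b=\chi^2-\partial_\eta\chi$ is bounded and $\mathcal F_t$-measurable.

**Lemma A.3.** *$\mathcal A(\mu)$ is the maximum value of a dual pair. Every dual pair has $\sum_t|g_t|^2\le C$.*

**Proof.** Let $r(w)=e-\sum_tw_tX_t$. For any feasible $w$, the value of a dual pair equals

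$$\mathbb E[\delta_T'r(w)]+\mathbb E\sum_tw_tX_t'(\delta_t+g_t),$$

which is at most the objective in (2.4).

Conversely, $\mathcal A(\mu)$ is the distance from zero to the affine set $\{(w,r(w)):w\text{ feasible}\}$ in the product of the adapted $L^2$ space and $L^1$, with norm $N^{-1/2}\|w\|_2+T^{-1/2}\|r\|_1$. The Hahn–Banach theorem gives an adapted $d$ with $\|d\|_2\le N^{-1/2}$ and a vector $\delta_T(X^T)$ with $|\delta_T|\le T^{-1/2}$ such that

$$\mathbb E\sum_td_tw_t+\mathbb E[\delta_T'r(w)]=\mathcal A(\mu)\quad\text{for all feasible }w.$$

Put $\delta_t=\mathbb E[\delta_T\mid X^t]$. Then $d_t-X_t'\delta_t$ is orthogonal to every $w_t(X^t)$ with $\mathbb E[w_tX_t]=0$. Hence it equals $X_t'g_t$ for a nonrandom $g_t$. Substitution shows that $(\delta,g)$ is a dual pair with value $\mathcal A(\mu)$.

Finally, $2\kappa\sum_t|g_t|^2\le\mathbb E\sum_t(X_t'g_t)^2\le2/N+2B^2$. ∎

The next lemma supplies the complex process.

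**Lemma A.4.** *Let $\delta_t(X^t)$ be a $\mu$-martingale with $|\delta_t|\le b$, and let $R>0$. Let $\mathbb B\subset\mathbb C^K$ be the box in which every coordinate has $|\operatorname{Re}|\le b$ and $|\operatorname{Im}|\le R$. On some space with a filtration $(\mathcal G_t)$, there are adapted processes $X\sim\mu$ and $\zeta_t\in\mathbb B$, with $\zeta_0=\delta_0$, such that:*

*(i) $\mathbb E[\varphi(\zeta_t)\mid\mathcal G_{t-1}]=\varphi(\zeta_{t-1})$ for every $\varphi$ holomorphic near $\mathbb B$, which may depend on $\mathcal G_{t-1}$-measurable parameters;*

*(ii) with probability at least $1-4K\exp(-R/b)$, $\operatorname{Re}\zeta_t=\delta_t$ for all $t$.*

*The process $-\bar\zeta$ has the same properties relative to $-\delta$.*

**Proof.** Take $T$ independent planar Brownian motions, each started at zero and run until it hits the unit circle. Let $\mathcal G_t$ be generated by the first $t$ motions. The exit points are independent and uniform. We can therefore generate $X\sim\mu$ with $X_t$ a measurable function of $X^{t-1}$ and the $t$-th exit point.

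Given $\mathcal G_{t-1}$, the increment $\delta_t-\delta_{t-1}$ is a bounded mean-zero function on the circle. Its harmonic extension is the real part of a holomorphic map $\psi_t$ from the disc to $\mathbb C^K$ with $\psi_t(0)=0$. Follow $\zeta_{t-1}+\psi_t(\cdot)$ along the $t$-th motion. Freeze the process permanently when a coordinate of its imaginary part reaches modulus $R$. Let $\zeta_t$ be the terminal value.

Before freezing, the real part is the conditional expectation of $\delta_t$ given the motions so far. It is bounded by $b$, and it ends at $\delta_t$ if no freezing occurs. The process thus stays in $\mathbb B$. By Itô's formula, every holomorphic function of it is a bounded martingale. This shows that the terminal value exists and proves (i).

On $\mathbb B$ we have

$$\operatorname{Re}\cos(z_k/b)\ge\cos(1)\cosh(\operatorname{Im}z_k/b)\ge\tfrac14\exp(|\operatorname{Im}z_k|/b).$$

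By (i), $\mathbb E\operatorname{Re}\cos(\zeta_{T,k}/b)\le1$. Markov's inequality and a union bound over $k$ give (ii). For the last claim, apply (i) to the holomorphic function $z\mapsto\overline{\varphi(-\bar z)}$. ∎

We now turn a dual pair into two indistinguishable models.

**Lemma A.5.** *There is $\lambda_0>0$ with the following property. Take a dual pair with value $A$, let $0<\lambda\le\lambda_0$, and put $\omega=\lambda/\log^{3/2}T$. There are distributions $\mathbb P^+$ and $\mathbb P^-$ satisfying Assumption 1 such that, up to total variation errors that tend to zero uniformly:*

*(i) the data have the same law under both;*

*(ii) the regressors have law $\mu^{\otimes N}$;*

*(iii) $\vartheta\sim\mathcal N(\pm\omega A,1/(NT))$ under $\mathbb P^\pm$.*

**Proof.** Multiply $(\delta,g)$ by $\omega$ and keep the same symbols. Fix a constant $n\ge C_0+2$; the constants below, including $\lambda_0$, may depend on it. Apply Lemma A.4 with $b=\omega T^{-1/2}$ and $R=nb\log T$.

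Let $f(y\mid z)=F(z)^y(1-F(z))^{1-y}$. Let $\pi$ be the $\mathcal N(0,\mathbb I/T)$ density, extended holomorphically to $\mathbb C^K$. We construct the law of one individual for the sign $+$. For the sign $-$, replace $(\delta,g,\zeta)$ by $(-\delta,-g,-\bar\zeta)$ throughout.

*Step 1: a signed feedback rule.* Define a reference law $\mathbb Q_0$ as follows. Draw $(X,\zeta)$ as in Lemma A.4, and draw $a\sim\pi$ independently. Then draw the $Y_t$ independently from $f(\cdot\mid X_t'(a-\delta_t))$. Put

$$\Lambda_t=\frac{\pi(a-\zeta_t)}{\pi(a)}\prod_{s\le t}\frac{f(Y_s\mid X_s'(a-\delta_s+\zeta_s-\zeta_t))}{f(Y_s\mid X_s'(a-\delta_s))}.$$

Since $R\to0$, all arguments lie well inside the strip of Assumption 1(ii). Let $\ell_t$ be the real part of the average of $\Lambda_t$ over the law of $\zeta$ given $X^t$, with $(a,Y)$ held fixed.

The factor with $s=t$ equals one, so $\ell_t$ depends only on $(a,X^t,Y^{t-1})$. For fixed $(a,Y)$, the remaining factors form a holomorphic function of $\zeta_t$ with $\mathcal G_{t-1}$-measurable parameters. Its value at $\zeta_{t-1}$ is $\Lambda_{t-1}$.

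Let $\mathbb E_{t-1}$ denote expectation under $\mathbb Q_0$ given $(a,X^{t-1},Y^{t-1})$. Under this conditioning $X_t$ has law $\mu(\cdot\mid X^{t-1})$. Lemma A.4(i) therefore gives $\mathbb E_{t-1}\ell_t=\ell_{t-1}$.

*Step 2: the rule is nearly positive.* Condition on $(X,\zeta)$. Note that $TR^2=n^2\lambda^2/\log T$, and that the shifts $z_t=X_t'(\zeta_t-\zeta_T)$ satisfy $|z_t|\le CR$.

For real $\eta$ we have $\sum_y|f(y\mid\eta+z_t)|\le1+CR$. Also $|\pi(a-\zeta_T)|\le C\pi(a-\operatorname{Re}\zeta_T)$. Hence the event $|a|>1$ contributes at most $C\exp(C\sqrt T-cT)$ to $\mathbb E(1+|\Lambda_T|)$.

On $|a|\le1$, Taylor expansion gives $\Lambda_T=\exp\{U+O(TR^2)\}$, where

$$U=Ta'\zeta_T+1\{|a|\le1\}\sum_tz_t\,\partial_\eta\log f(Y_t\mid X_t'(a-\delta_t)).$$

The first term is Gaussian. Given $a$, the second is a sum of independent centered terms bounded by $CR$. The real and imaginary parts of $U$ are thus sub-Gaussian with variance proxy $C\lambda^2/\log T$.

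It follows that $\mathbb E[|\Lambda_T|^21\{|a|\le1\}]\le C$, and that $|U|\le C\lambda$ outside an event of probability $T^{-2n-1}$. In particular, $\mathbb E[|\Lambda_T|\mid X,\zeta]\le C$. The Cauchy–Schwarz and Jensen inequalities give

$$\mathbb E(|\ell_T-1|-C\lambda)_+\le T^{-n}.\tag{A.2}$$

Choose $\lambda_0\le1$ with $C\lambda_0\le1$. Then the negative parts satisfy $\mathbb E(\ell_t)_-\le\mathbb E(\ell_T)_-\le T^{-n}$.

*Step 3: a proper feedback rule.* Put $k_t=(\ell_t)_+/\mathbb E_{t-1}(\ell_t)_+$, with $k_t=1$ if the denominator is zero. Let $\tilde\ell_t=\ell_0k_1\cdots k_t$. We have

$$\tilde\ell_t-\ell_t=\{\tilde\ell_{t-1}-\ell_{t-1}-\mathbb E_{t-1}(\ell_t)_-\}k_t+(\ell_t)_-.$$

Since $\mathbb E_{t-1}k_t=1$, induction gives

$$\mathbb E|\tilde\ell_T-\ell_T|\le2T^{1-n}.\tag{A.3}$$

The measure $\mathbb Q^+=\tilde\ell_T\mathbb Q_0$ is a probability law for $(a,X,Y)$. It first draws $a\sim\mathcal N(\delta_0,\mathbb I/T)$. In each period it then draws $X_t$ from $k_t\,\mu(dx_t\mid X^{t-1})$ and $Y_t$ from $f(\cdot\mid X_t'(a-\delta_t))$.

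*Step 4: the two signs give the same data.* Integrate $a$ out of the signed measure $\ell_T\mathbb Q_0$. The integrand is holomorphic in $a$ with Gaussian decay, so Cauchy's theorem lets us translate $a$ by $\zeta_T$. The mass of $Y=y$ given $X$ becomes

$$\operatorname{Re}\mathbb E\Big[\int\pi(a)\prod_tf(y_t\mid X_t'(a+\zeta_t-\delta_t))\,da\ \Big|\ X\Big].\tag{A.4}$$

This sums to one over $y$. On the event in Lemma A.4(ii), $\zeta_t-\delta_t$ is purely imaginary, so it equals $-\bar\zeta_t+\delta_t$. On that event the integral in (A.4) is identical for the two signs. The complement has probability at most $4KT^{-n}$ and, by Step 2, contributes at most $CT^{-n}$ in total variation.

By (A.3), the laws of $(X,Y)$ under $\mathbb Q^+$ and $\mathbb Q^-$ are within $CT^{1-n}$ of each other. The law of $X$ under either is within $CT^{1-n}$ of $\mu$. Conditioning on $|a|\le1/4$ changes only the law of $a$, by an exponentially small amount. We do so and keep the notation $\mathbb Q^\pm$.

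*Step 5: return to the model.* Keep the law of $a$ and the rules for drawing $X_t$, but draw $Y_t$ from $f(\cdot\mid X_t'(a+g_t))$. By the chain rule, the Kullback–Leibler divergence of $\mathbb Q^+$ from this new law is at most

$$C\,\mathbb E_{\mathbb Q^+}\sum_t[X_t'(\delta_t+g_t)]^2\le C\omega^2/N+CT^{1-n}=o(1/N).$$

Here we used (2.5), Step 4, and the fact that the sum is bounded by Lemma A.3.

Let $\mathbb P^+$ consist of $N$ independent copies of the new law. It satisfies Assumption 1 with $\alpha_i=a_i-\bar a$ and $\beta_t=\bar a+g_t$, where $\bar a=N^{-1}\sum_ia_i$. Pinsker's inequality and $NT^{1-n}\to0$ give (i) and (ii). Part (iii) follows from $\vartheta=e'(\bar a+T^{-1}\sum_tg_t)$. ∎

The last lemma verifies regularity.

**Lemma A.6.** *Suppose the regressor paths are independent across $i$ and $\mathbb EX_{it}X_{it}'\succeq2\kappa\mathbb I$. Suppose each entry $\xi_{it}$ of $X_{it}X_{it}'-\mathbb EX_{it}X_{it}'$ satisfies $|\mathbb E[\xi_{i,t+s}\mid X_i^t]|\le C\exp(-s/\tau)$, with $1\le\tau\le T/\log^2T$. Then $\mathcal E_m$ holds with high probability for $m=\lceil\tau\log^2T\rceil$.*

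**Proof.** In (2.2) we may take $\sum_ip_i=0$. The sum on the right is then $M|p|^2+N|q|^2$, where $M=|I|$. The expectation of the left side is at least $2\kappa$ times this sum. It suffices to show, uniformly over $I$ with $M\ge m$, that the row and column means of $\xi$ on $I$ are $o(1)$ and that its operator norm is $o(\sqrt{NM})$.

Hoeffding's inequality handles the column means. For a row sum, use its Doob martingale along a grid of spacing $\lceil\tau\rceil$. There are $O(M/\tau)$ increments, each $O(\tau)$. The row mean therefore exceeds $x$ in modulus with probability at most $2\exp(-cx^2\log^2T)$, and a union bound applies.

Hoeffding's inequality also gives $|\sum_i\xi_{is}\xi_{it}|\le CN\exp(-|t-s|/\tau)+C\sqrt{N\log T}$ for all $s,t$. The fourth power of the operator norm is thus at most

$$\sum_{s,t\in I}\Big(\sum_i\xi_{is}\xi_{it}\Big)^2\le CN^2M\tau+CNM^2\log T=o(N^2M^2).\qquad∎$$

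### B Proofs of the Main Results

**Proof of Theorem 1(i).** First take strictly exogenous regressors with law $\mu^{\otimes N}$, zero effects, and $\theta=\pm c_1(NT)^{-1/2}e$. The divergence between the two laws is at most $Cc_1^2$. For small $c_1$ their total variation distance is below $0.1$. Hence $\mathcal R(\mu)\ge c(NT)^{-1/2}$.

Next apply Lemma A.5 with $\lambda=\lambda_0$ to a dual pair with value $A=\mathcal A(\mu)$. If $\omega A<4(NT)^{-1/2}$, the first bound suffices.

Otherwise, note that $\mathbb P^\pm\in\mathcal P(\mu)$, and that every estimator satisfies

$$\mathbb P^+(\bar\vartheta\le0)+\mathbb P^-(\bar\vartheta>0)\ge1-o(1).$$

Also $\mathbb P^\pm(\pm\vartheta\le\omega A/2)\le0.03$. Under one of the two laws, the error therefore exceeds $\omega A/2$ with probability at least $0.45$. ∎

**Proof of Theorem 1(ii).** Choose a feasible $w$ whose objective in (2.4) is at most $2\mathcal A$, where $\mathcal A=\mathcal A(\mu)$. Set $W_{it}=w_t(X_i^t)/N$. Under $\mu^{\otimes N}$, each $r_t^\beta$ is a centered average of independent terms. By Markov's inequality,

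$$\sum_{i,t}W_{it}^2\le C\mathcal A^2,\qquad\sum_t|r_t^\beta|^2\le C\mathcal A^2,\qquad\sum_i|r_i^\alpha|\le C\sqrt T\,\mathcal A$$

with probability at least $0.97$. These bounds and regularity concern only the regressors. They hold together with probability at least $0.86$ under every $\mathbb P\in\mathcal P(\mu)$.

For the analysis, set the weights to zero from the first period in which their cumulative sum of squares would exceed the first bound. This preserves $\mathcal F_t$-measurability and changes nothing on the event above. Orthogonality of martingale differences and Markov's inequality then give, outside an event of probability $0.05$,

$$\Big|\sum_{i,t}Wu\Big|^2+\sum_i\Big|\sum_tW\chi uX\Big|^2+\sum_t\Big|\sum_iW\chi uX\Big|^2\le C\mathcal A^2.$$

By (A.1), $\varpi=-\chi u\Delta+O(\varepsilon^2)$. Lemma A.2 and the Cauchy–Schwarz inequality now bound (2.3) by

$$C\mathcal A\{1+\varepsilon(\sqrt N+\sqrt T)+\varepsilon^2\sqrt{NT}\}\le C\mathcal A\log T.$$

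The total failure probability is at most $0.19+o(1)$. ∎

**Proof of Theorem 2.** Consider the first period $t$ at which $\mathsf X_t'\mathsf X_t\succeq\kappa N\mathbb I$ fails, or at which some interval of length at least $m$ ending at $t$ is not regular. In all martingale bounds, set $u$ and $W$ to zero from that period on. This rule is $\mathcal F_t$-measurable and changes nothing on $\mathcal E_m$. Pathwise bounds are on $\mathcal E_m$ and the events of Lemmas A.1 and A.2.

Let $\mathbb V=\{p\in\mathbb R^{NK}:\sum_ip_i=0\}$. Each $D_t'$ maps into $\mathbb V$ and has norm at most $B$. For a regular interval $I$, minimizing (2.2) over $q$ gives

$$\Big\|\mathbb I-\frac1{B^2|I|}\sum_{t\in I}D_t'D_t\Big\|\le1-\frac\kappa{B^2}\quad\text{on }\mathbb V.\tag{B.1}$$

The entries of $\Pi_t$ are $O(1/N)$.

*Step 1: the weights.* Since $\mathsf X_t'W_t=e/T$, we have $r_t^\beta=0$ and $h_j\in\mathbb V$. By (3.1),

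$$h_j=\Big(\mathbb I-\frac1{B^2m}\sum_{t\in I_j}D_t'D_t\Big)h_{j-1}+x_j,\qquad\max_i|x_{j,i}|\le\frac{Cm}{NT}.$$

The matrix satisfies (B.1) on full windows and has norm at most one on the last window. Hence $|h_j|\le Cm/(T\sqrt N)$.

Moreover, $(D_th)_i=X_{it}'h_i+O(|h|/\sqrt N)$. Thus

$$h_{j,i}=\Big(\mathbb I-\frac1{B^2m}\sum_{t\in I_j}X_{it}X_{it}'\Big)h_{j-1,i}+O\Big(\frac m{NT}\Big).$$

This recursion also contracts on full windows. Therefore $|h_{j,i}|\le Cm/(NT)$ and $|W_{it}|\le C/(NT)$.

It follows that $\sum Wu=O_{\mathbb P}((NT)^{-1/2})$. The final $h$ equals $(r_i^\alpha)_i$, so the second term of (2.3) is $O(m\varepsilon/T)$.

*Step 2: the nonlinear term.* Put $Q=W\chi(-u\Delta+\frac12\Delta^2)$. By (A.1) and Lemma A.1 on the full sample, $\sum W\varpi=\sum Q+O(\varepsilon^3)$. Since $T-T_0<(2J+1)m$, the periods after $T_0$ contribute $O(Jm\varepsilon/T)$ to $\sum Q$.

*Step 3: linearizing the correction.* Fix a block $I$ of length $M$, and put $\varepsilon_M=\sqrt{\log T/M}$. Note that $\varepsilon\le C\varepsilon_M$.

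For an array $z$, let $[z]$ be the supremum of $\langle z\Gamma\rangle_{I'}$ over additive $\Gamma$ with $\|\Gamma\|_{I'}\le1$, where $I'$ ranges over $I$ and the $I_{k,j}$. The arrays $(\Pi_tz_t)_t$ and $(D_tp)_t$ are additive. Testing against them gives

$$\|(\Pi_tz_t)_t\|_I\le[z],\qquad\Big|\frac1M\sum_{s\in I_{k,j}}D_s'z_s\Big|\le C\sqrt N\,[z].$$

Summing the geometric series from (B.1) yields $\|S_kz\|_I\le C[z]$. Lemma A.1 and (A.1) give $[u]\le C\varepsilon_M$ and $[\varpi]\le C\varepsilon\varepsilon_M$.

With $p=\hat\alpha-\alpha\in\mathbb V$, we have $D_s'\Delta_s=D_s'D_sp$. The sum defining $L_k\Delta$ therefore telescopes:

$$(S_k\Delta)_t=\Delta_t-D_t(\mathbb I-G_{k,1})\cdots(\mathbb I-G_{k,J})p.$$

The last term is smaller than any power of $1/T$.

Put $v_k=S_ku$ and $s_k=v_k-\Delta$. Since $\hat u=u-\Delta+\varpi$, the additive arrays $s_k$ and $\hat s_k$ satisfy

$$\|s_k\|_I+\|\hat s_k\|_I\le C\varepsilon_M,\qquad\|\hat s_k-s_k\|_I\le C\varepsilon\varepsilon_M.$$

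In the middle term of (3.2), replace $\hat\chi\hat u$ by $\chi(u-\Delta)$, the remaining $\hat\chi$ by $\chi$, and $\hat s_k$ by $s_k$. Write $\bar W=NTW$. By (A.1), the resulting error on $I$ is $M/T$ times a finite sum of averages.

The averages $\langle\bar Wbu\Delta\hat s_k\rangle_I$ and $\langle\bar W\chi u(\hat s_k-s_k)\rangle_I$ are $O(\varepsilon\varepsilon_M^2)$ by Lemma A.1. All the others are $O(\varepsilon\varepsilon_M^2)$ by the Cauchy–Schwarz inequality. The error on $I$ is thus $O(\varepsilon\log T/T)$.

After the replacement, the quantity subtracted in (3.2) on $I$ is exactly

$$\sum_{i,\,t\in I}Q+\frac12\sum_{i,\,t\in I}W\chi\{u(v_1+v_2)-v_1v_2\}.\tag{B.2}$$

Its first term cancels the corresponding term from Step 2.

*Step 4: the remaining quadratic form.* Let $y_k=L_ku$. The second term of (B.2) equals

$$\sum_{t\in I}u_t'H_tu_t+\tfrac12A_0'(y_1+y_2)-\tfrac12A_1'y_2,$$

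where

$$A_0=\sum_{t\in I}D_t'\Omega_t(\mathbb I-\Pi_t)u_t,\qquad A_1=\sum_{t\in I}D_t'\Omega_tD_ty_1.$$

Suppose $A\in\mathbb V$ is known when $I_{k,1}$ begins. Then $A'y_k$ is a martingale sum. By (B.1), its squared coefficients add up to at most $C|A|^2/M$, so $\mathbb E(A'y_k)^2\le C\,\mathbb E|A|^2/M$.

Applying this to an orthonormal basis of $\mathbb V$ gives $\mathbb E|y_1|^2\le CN/M$. The vector $A_0$ is itself a martingale sum. Therefore

$$\mathbb E|A_0|^2+\mathbb E|A_1|^2\le CM/(NT^2).$$

Now $A_0$ is known when $I_{1,1}$ begins, and $A_1$ is known when $I_{2,1}$ begins. The terms involving $y_1,y_2$ thus have $L^2$ norm at most $C/(T\sqrt N)\le CT^{-3/2}$.

The entries of $H_t$ are $O(1/(N^2T))$. The off-diagonal part of $\sum_{t\le T_0}u_t'H_tu_t$ is a martingale sum with variance $O(1/(N^2T))=O(T^{-3})$. The diagonal part differs from the last term of (3.2) by $O(\varepsilon/N)$.

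*Step 5: conclusion.* Each block uses at least a fraction $1/(4J+2)$ of the remaining periods, so there are $O(\log^3T)$ blocks. The total remainder is

$$O_{\mathbb P}\big(T^{-3/2}\{m\log^{5/2}T+\log^{9/2}T\}\big),$$

which proves the first claim.

Since $1/T=|\mathsf X_t'W_t|\le B\sqrt N|W_t|$, we have $c\le NTV\le C$. Also $\hat V/V=1+O(\varepsilon)$. Under the additional conditions, the remainder is $o_{\mathbb P}(V^{1/2})$. The increments of $v_T^{-1/2}\sum Wu$ tend to zero uniformly, and their conditional variances sum to $1+o_{\mathbb P}(1)$. Such a martingale array converges to $\mathcal N(0,1)$ (Hall and Heyde, 1980, Corollary 3.1). ∎

For Remark 3, note that $m$ entered the remainder only through the final $h$ and the weights after $T_0$. After $T_1$, the recursion for $h$ has no forcing term, and at least $J$ full windows elapse by $T_0$. By (B.1), both contributions are smaller than any power of $1/T$.

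**Proof of Corollary 1.** Take

$$\delta_t=\frac{(-\mathbb E_\mu[Z_T\mid Z^t],\,0)'}{B\sqrt T},\qquad g_t=\frac{(0,\,\rho^{T-t})'}{B\sqrt T}.\tag{B.3}$$

Then $X_t'(\delta_t+g_t)=0$ for every $t\ge1$. This is a dual pair with value

$$B^{-1}T^{-3/2}\sum_{k=0}^{T-1}\rho^k\ge cT^{-3/2}\min(\tau,T).$$

Lemma A.3 and Theorem 1(i) give the lower bound.

For the upper bound, $\rho^s\le\exp(-s/\tau)$, so Lemma A.6 applies under $\mu^{\otimes N}$. Hence $\mathbb P(\mathcal E_m)\ge0.9-o(1)$ throughout $\mathcal P(\mu)$. Theorem 2 completes the proof. ∎

**Proof of Corollary 2.** Let the $Z_t$ be independent fair signs under $\mu$, and use (B.3) with $\rho=0$. Run the proof of Lemma A.5 with $n=C_0+\nu+2$ and $\lambda=c_2T^{-\nu}$. Here $\delta_0=0$, so $\ell_0=1$. Also $X_t'(\delta_t+g_t)=0$, so Step 5 changes nothing.

Given $a$, an individual's data thus have density $\tilde\ell_T$ relative to a law under which the pairs $(X_t,Y_t)$ are independent over $t$. By (A.2), (A.3) and Markov's inequality, the two conditional laws are within total variation distance $C\lambda$, except for $a$ in a set of probability $O(T^{1-n+\nu})=o(1/N)$.

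Outside that set, all mixing coefficients at positive lags are at most $3C\lambda$, which is at most $T^{-\nu}$ for small $c_2$. Also $\mathbb E[X_tX_t'\mid a]\succeq\mathbb I/2$. Hence, with high probability, the conditional law of the panel given $(a_1,\dots,a_N)$ belongs to $\mathcal M_\nu$.

Now repeat the proof of Theorem 1(i) with $A=B^{-1}T^{-3/2}$. The two strictly exogenous laws used there belong to $\mathcal M_\nu$. In the other case, the error probability of at least $0.45$ is an average over $(a_1,\dots,a_N)$. It must therefore exceed $1/4$ under some conditional law in $\mathcal M_\nu$. ∎

**Proof of the claims in Example 1.** With high probability, each of the eight paths is followed by at least $N/16$ individuals. Decompose $q_t$ into its mean over each third and a deviation. Decompose $p_i$ into its mean over individuals with the same path and a deviation. Both sides of (2.2) split orthogonally. The deviation terms satisfy (2.2) because $Z$ varies within each path and within each period.

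The remaining terms are quadratic forms in a fixed number of variables, so it suffices to compare their null spaces. View the coefficients as affine functions of $Z$. Normalize $q_2=0$, and suppose $p(z_j)+q_j(z_j)=0$ for $j=1,2,3$ on each path $(z_1,z_2,z_3)$, where $p$ depends on the path.

Paths with $z_3=z_1$ give $q_1=q_3$. On monotone paths $z_2$ is the midpoint of $z_1$ and $z_3$, which gives $q_1(z_2)=0$ at three values of $z_2$. Hence all $q_j$ vanish, and so do all $p$. This proves regularity.

Corollary 1 with $\rho=1$ and Lemma A.2 now give the rate under feedback.

Under strict exogeneity, all regressors may be included in $\mathcal F_1$. By (2.2), the least-squares weights satisfy $r^\alpha=r^\beta=0$ and $\sum W^2\le1/(\kappa NT)$. The proof of Theorem 1(ii) then applies with $(NT)^{-1/2}$ in place of $\mathcal A$. ∎
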